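# Minimax Regret against an Offline Ensemble of Ridge Learners on Adversarial Feature Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ensemble deep random vector functional link network (edRVFL) averages $L$ separately fitted ridge regressors, each with $N$ hidden features and $k$ shared raw inputs. Wang et al. state that its online versions have regret $O((N+k)\ln T)$ over $T$ batches, whatever $L$ is. We determine what is achievable when the expert is the same ensemble trained offline. Both online versions can have linear regret on any network whose layers span different function spaces. On bounded adversarial feature streams, with fixed dimensions and penalty, the minimax regret is $(k+LN-\frac{L-1}{2}+o(1))\ln T$. For $N\ge2$ and sufficiently large $T\ge(N+k)^2$, it is, uniformly in $L$, of order
$$k\ln T+\min\{LN\ln T,\ (N\ln T)^{2/3}T^{1/3}\}.$$
A forward form of negative correlation learning attains the cube-root rate. If all unlabeled features are known in advance, the minimax regret falls to $(N+k+o(1))\ln T$ for every $L$.

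## I. Introduction

Online learning replaces a model trained on a complete dataset by one that is updated as the data arrive. The price of this replacement is measured by regret. For one ridge regressor in dimension $d$, the price is asymptotically $d\ln T$, and forward regularization attains it [2], [3].

Wang, Hu, Li, Al-Ali and Suganthan [1] bring this method to the edRVFL network [4]. They update every layer separately, with ridge (-R) or forward (-F) regularization, and aggregate the outputs. Their Corollary 3 gives the whole network the regret bound of its worst layer. If its expert is read as the offline network, this says that ensembling adds nothing to the price of learning online.

That reading meets two *challenges*. (1) *The expert also gains from averaging.* Its gain is the disagreement among its layers, and the online layers may disagree much less. (2) *The expert does not minimize its own loss.* Each layer minimizes a different objective, so a lower bound cannot simply exhibit good joint weights. It must make $L$ separate fits choose them.

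We address both for the mean ensemble. Except in the first claim below, the adversary chooses bounded layer features directly, as in the regret analysis of [1]. The contributions are as follows.

1. The -R and -F ensembles can have linear regret on any fixed network whose layers span different function spaces. On feature streams with $L\ge2$, so can every average of sub-learners that see only their own features and past labels.
2. For fixed dimensions, the exact coefficient of $\ln T$ is $k+LN-\frac{L-1}{2}$. Thus $L-1$ of the joint parameters cost half the usual price.
3. For $N\ge2$ and sufficiently large $T\ge(N+k)^2$, we determine the minimax regret for all $L$ up to universal constants. It grows linearly in $L$ until it reaches a cube-root rate in $T$.
4. A preview of all unlabeled features restores the coefficient $N+k$ for every $L$.

Sections II and III give related work and preliminaries. Section IV states the results, Section V concludes, and the Supplemental Materials contain the proofs.

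## II. Related Work

**Online regret.** The forward algorithm is due to Vovk [2] and Azoury and Warmuth [3], and [2] proves the matching lower bound. Gaillard et al. [5] use a regularizer built from features known in advance. Theorem 5 adapts that idea. Rokhlin and Gurtovaya [6] treat several blocks of random features, either by concatenating them or by aggregating separate learners to compete with the best block.

To our knowledge, the best bounds that earlier work implies for our problem are about $(N+k)\ln T$ from below and $(LN+k)\ln T$ from above. For $L\ge2$, we improve both.

**Ensemble learning.** Krogh and Vedelsby [7] identified the gain from averaging with the disagreement, or ambiguity, of the members. Negative correlation learning, introduced by Liu and Yao [8], interpolates between separate and joint training. Reeve and Brown [9] computed its degrees of freedom for fixed features and related it to Tikhonov regularization. We use their objective and prove a regret guarantee for it. Collina et al. [10] study parties with different features who exchange predictions to compete with a jointly fitted model, which is a stronger expert than ours.

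**Adversarial constructions.** Centering the next outcome at a running estimate [11] and moving orthogonally to the current state [12] are known devices. We combine them with a suffix that steers all the offline layers at once.

## III. Preliminary

At time $t=1,\dots,T$, the learner receives
$$Z_t=[X_t|H_{1,t}|\cdots|H_{L,t}],\qquad X_t\in\mathbb R^{b\times k},\quad H_{l,t}\in\mathbb R^{b\times N}.$$
It predicts $\hat Y_t\in\mathbb R^b$ and then receives $Y_t$. A *feature stream* is any such sequence whose feature and label entries lie in $[-1,1]$. We divide the data by $\sqrt b$, so that $Y_t$ and each column of $Z_t$ have norm at most one.

Omitting $t$ from a data matrix means stacking all rounds. Throughout, $N\ge1$, $k\ge0$, $\lambda>0$, and
$$d=N+k,\qquad p=LN+k,\qquad \ell=\ln(1+T/\lambda).$$

### A. Offline edRVFL ensemble

In an edRVFL, $H_{l,t}$ is a fixed random nonlinear function of $H_{l-1,t}$ and $X_t$. Layer $l$ regresses on $D_{l,t}=[H_{l,t}|X_t]$, whose last $k$ columns are the *direct links*. Put
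$$A_{l,t}=\lambda I+\sum_{q\le t}D_{l,q}^\top D_{l,q},\qquad A_l=A_{l,T},\qquad \beta_l=A_l^{-1}D_l^\top Y .$$
The offline weights are $\beta=(\beta_1,\dots,\beta_L)$.

Let $\bar D_t=\frac1L[D_{1,t}|\cdots|D_{L,t}]$. The penalized ensemble loss and the disagreement of $\theta=(\theta_1,\dots,\theta_L)$ are
$$J(\theta)=\|Y-\bar D\theta\|^2+\frac\lambda L\|\theta\|^2,\qquad V(\theta)=\frac1L\sum_l\|D_l\theta_l-\bar D\theta\|^2 .$$
The offline predictions are $\bar D\beta=PY$, where $P=\frac1L\sum_lD_lA_l^{-1}D_l^\top$. Note that $0\preceq P\prec I$ and $\operatorname{tr}P\le d$.

### B. Incremental learning scheme

Let $u_{l,t}=\sum_{q\le t}D_{l,q}^\top Y_q$. Started from zero, the -R and -F learners of [1] use the weights $A_{l,t-1}^{-1}u_{l,t-1}$ and $A_{l,t}^{-1}u_{l,t-1}$, respectively. We need the standard forward bound [2], [3] in a form that allows a growing regularizer.

**Lemma 1 (Forward bound).** Let $M_0\succ0$ and $M_t\succeq M_{t-1}+B_t^\top B_t$. Put $u_t=\sum_{q\le t}B_q^\top Y_q$ and $K_t=B_tM_t^{-1}B_t^\top$. The predictions $\hat Y_t=B_tM_t^{-1}u_{t-1}$ satisfy, for every $w$,
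$$\|Y-\hat Y\|^2\le\|Y\|^2-2u_T^\top w+w^\top M_Tw+\sum_tY_t^\top K_tY_t.\tag{1}$$
If $M_t=M_{t-1}+B_t^\top B_t$ for all $t$, then
$$\|Y-\hat Y\|^2\le\|Y-Bw\|^2+w^\top M_0w+\ln\frac{\det M_T}{\det M_0}.\tag{2}$$

### C. Online-to-offline ensemble regret

Define
$$R_T=\|Y-\hat Y\|^2-J(\beta),\qquad R_T^*=\inf_{\text{learners}}\ \sup_{\text{feature streams}}R_T .$$
Learners may know $T$. By convexity, we may take them to be deterministic. For $L=1$, the quantity $\frac b2R_T$ is the regret of [1], with the penalty $\lambda b$ of its Corollary 2.

Lower bounds on feature streams need only be proved for $b=1$. Repeating each row $b$ times preserves $J(\beta)$, and averaging the learner's $b$ predictions does not increase its loss. We may also reduce $N$ or $k$ by keeping columns equal to zero.

## IV. Methodology

We first isolate two properties of the offline ensemble. We then treat separately trained layers, and finally arbitrary learners.

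### A. Two properties of the offline ensemble

An ensemble whose layers disagree can be improved by scaling it up. This slack drives the upper bounds.

**Lemma 2 (Dilation).** For every real $s$,
$$J(s\beta)\le J(\beta)+(s-1)^2T-(s^2-1)V(\beta).$$

For the lower bounds, the adversary picks weights after seeing a prefix and then makes the offline ensemble nearly as good as those weights.

**Lemma 3 (Locking).** Let $b=1$, $T\ge4d$ and $0<\sigma\le1$. Take a prefix of at most $T/2$ rounds. Let $\theta_l=(\alpha_l,\zeta)$ have hidden parts with $\|\alpha_l\|\ge\sigma$ and a common direct-link part $\zeta\in[-1,1]^k$. Compute $J(\theta)$ and $c_l=D_l^\top(\bar D\theta-D_l\theta_l)$ on the prefix. Then the prefix extends to a feature stream of length $T$ on which
$$J(\beta)\le J(\theta)+\frac1{LT}\sum_l\Big(8d\|c_l\|^2+\frac4{\sigma^2}\langle c_l,(\alpha_l,0)\rangle^2\Big).\tag{3}$$

We call the last term the *locking cost*. Lemmas 1–3 are proved in Supplement A.

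### B. Linear regret of separately trained layers

**Theorem 1.** Fix a network and $m$ input batches. Suppose the layer feature matrices, stacked over these batches, do not all have the same column space. Then there is $c>0$ with the following property. For $T=2nm$, some stream that cycles through these inputs gives both the -R and the -F mean ensemble regret $cT+O(1)$ as $n\to\infty$.

**Proof.** See Supplement B. The labeling of the inputs changes only once.

Such batches exist whenever two layers span different spaces of functions, because evaluation at finitely many suitable inputs is injective on the sum of those spaces. On feature streams, changing the regularizer inside each layer cannot repair the failure.

**Theorem 2.** Let $L\ge2$ and $T\ge4$. Suppose $\hat Y_t=\frac1L\sum_lF_{l,t}$, where $F_{l,t}$ is any function of $D_{l,1},\dots,D_{l,t}$ and $Y_1,\dots,Y_{t-1}$. Then some feature stream gives
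$$R_T\ge\tfrac1{18}\lfloor T/3200\rfloor-9\lambda .$$

**Proof.** See Supplement C.

### C. Minimax regret analysis

**Theorem 3.** For fixed $L,N,k,b$ and $\lambda$, as $T\to\infty$,
$$R_T^*=\Big(k+LN-\frac{L-1}2+o(1)\Big)\ln T .$$

**Proof.** See Supplement D.

The half-integer has a geometric explanation. Agreement among the layers imposes $L-1$ linear constraints on a feature row. By Lemma 2, the adversary can afford only about $\sqrt T$ rounds of constant disagreement. The $L-1$ constrained directions therefore cost $\ln\sqrt T$ each, while the others cost $\ln T$.

For large $L$, we train jointly and keep a small penalty $\gamma V$ on disagreement. This is the objective of negative correlation learning [8], [9].

> **Algorithm 1: Forward negative correlation learning.**
>
> **Input:** $0<\gamma\le1/2$. Set $M_0=\frac\lambda LI_{Ld}$ and $u_0=0$.
>
> **For** $t=1,\dots,T$:
> 1. Observe $Z_t$ and set $M_t=M_{t-1}+(1-\gamma)\bar D_t^\top\bar D_t+\frac\gamma L\operatorname{diag}(D_{1,t}^\top D_{1,t},\dots,D_{L,t}^\top D_{L,t})$.
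> 2. Predict $\hat Y_t=\bar D_tM_t^{-1}u_{t-1}$.
> 3. Observe $Y_t$ and set $u_t=u_{t-1}+\bar D_t^\top Y_t$.

The algorithm stores $O(L^2d^2)$ numbers and never revisits a batch.

**Theorem 4.** On every feature stream, Algorithm 1 satisfies
$$R_T\le k\ell+N\ell/\gamma+\gamma^2T.\tag{4}$$
Moreover, there are universal constants $c,C>0$ and a threshold $T_0(\lambda)$ such that, for all $L,b\ge1$, $N\ge2$, $k\ge0$ and $T\ge\max\{d^2,T_0(\lambda)\}$,
$$c\,\Phi\le R_T^*\le C\,\Phi,\qquad \Phi=k\ln T+\min\{LN\ln T,\ (N\ln T)^{2/3}T^{1/3}\}.$$

**Proof.** See Supplement E.

The learners above see one unlabeled batch before predicting, as -F does. Seeing all of them removes the dependence on $L$.

**Theorem 5.** If $Z_1,\dots,Z_T$ are known in advance, some learner guarantees
$$R_T\le1+\frac{d\ln(1+T)}{1-(1+T)^{-1/2}}$$
for every $L$. For fixed $d$ and $\lambda$, the minimax regret with this preview is $(d+o(1))\ln T$, uniformly in $L$ and $b$.

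**Proof.** See Supplement F.

### D. Corollary and remarks

**Corollary 1.** Fix $N,k$ and $\lambda$, and allow no preview. For each fixed $L$, the optimal coefficient of $\ln T$ exceeds the single-layer coefficient by exactly $(L-1)(N-\frac12)$. If $N\ge2$, then
$$\sup_LR_T^*=\Theta\big(T^{1/3}(\ln T)^{2/3}\big).$$
In that case no learner has a logarithmic bound on feature streams that is independent of $L$.

**Remark 1 (Choice of expert).** Corollary 3 of [1] does not write out its expert. One could instead use the average of the layers' penalized losses, which equals $J(\beta)+V(\beta)$. Convexity and (2) then give regret at most $d\ell$ for -F. That benchmark discards exactly the benefit of ensembling. Our negative results concern the offline ensemble itself.

**Remark 2 (The median).** The median, also proposed in [1], has no cube-root ceiling, even with preview. Take $b=\lambda=1$, $N=2$, $X=0$ and odd $L\le T/16$, and replace the mean prediction in $J$ by the median.

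In round $t\le L$, draw a fair sign $y_t$. Give layer $t$ the features $(1,0)$, half of the other layers $(0,1)$, and the rest $(0,-1)$. In all later rounds, give every layer $(0,1)$ and use label $1$.

The offline weights of layer $l$ are $y_l/2$ and a number in $[1-2L/T,1]$. The median in round $t\le L$ is therefore $y_t/2$, and the penalized loss is at most $L/4+4L^2/T+5/4$. Every learner has expected loss at least $L$. The expected regret is thus at least $L/2-5/4$, although the features are deterministic.

**Remark 3 (Realization by a network).** The lower bounds of Theorems 3 and 4 also occur in networks with sine activation and $k\ge1$. Let the $LN$ weights leaving the first raw input be $\tau$ times rationally independent numbers, and fix the other weights.

For a given $T$, our streams use finitely many rows. Each row is produced by suitable values, modulo $2\pi$, of the $LN$ products of the first input with those weights. These values are found layer by layer. By Kronecker's density theorem, they can be met to any fixed accuracy by moving that input by $O(1/\tau)$ within $[-1,1]$.

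The realized row is a fixed function of the intended row, so it gives the learner no extra information. Since $J(\beta)$ is continuous in the features, both lower bounds persist for sufficiently large $\tau$. The required $\tau$ depends on $T$.

## V. Conclusion

An average of ridge regressors can be much harder to match online than any of its members. On adversarial feature streams, (1) averaging separately trained learners gives linear worst-case regret; (2) for fixed dimensions the optimal logarithmic coefficient is $k+LN-\frac{L-1}{2}$; (3) for fixed $N\ge2$ and $k$, the worst ensemble size costs $\Theta(T^{1/3}(\ln T)^{2/3})$; and (4) a full unlabeled preview removes the dependence on ensemble size. We have not determined the large-$L$ rate for $N=1$, or the minimax regret of one network held fixed as $T$ grows.

## Supplemental Materials

### A. Lemmas 1–3

***Proof of Lemma 1.*** Put $\Psi_t=u_t^\top M_t^{-1}u_t$ and $v=M_t^{-1}u_{t-1}$. Then
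$$\Psi_t=v^\top M_tv+2Y_t^\top\hat Y_t+Y_t^\top K_tY_t,$$
$$\Psi_{t-1}\ge2v^\top u_{t-1}-v^\top M_{t-1}v\ge v^\top M_tv+\|\hat Y_t\|^2 .$$
Subtract and sum over $t$. Since $-\Psi_T\le-2u_T^\top w+w^\top M_Tw$, this gives (1). When $M_t=M_{t-1}+B_t^\top B_t$,
$$Y_t^\top K_tY_t\le\operatorname{tr}K_t\le-\ln\det(I-K_t)=\ln\frac{\det M_t}{\det M_{t-1}},\tag{5}$$
and (2) follows. ∎

***Proof of Lemma 2.*** The normal equations give $Y^\top D_l\beta_l=\|D_l\beta_l\|^2+\lambda\|\beta_l\|^2$. Averaging over $l$,
$$S:=Y^\top PY=\|\bar D\beta\|^2+V(\beta)+\tfrac\lambda L\|\beta\|^2 .$$
Hence $J(s\beta)=\|Y\|^2-2sS+s^2(S-V(\beta))$. Subtract the value at $s=1$ and use $S\le T$. ∎

***Proof of Lemma 3.*** On any stream, put $q_l=D_l^\top(Y-\bar D\theta)-\lambda\theta_l$ and $\Delta=\beta-\theta$. Then $\Delta_l=A_l^{-1}(q_l+c_l)$. Expanding $J$ and using $\|\bar D\Delta\|^2\le\frac1L\sum_l\|D_l\Delta_l\|^2$ gives
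$$J(\beta)-J(\theta)\le\frac1L\sum_l(\Delta_l^\top A_l\Delta_l-2q_l^\top\Delta_l)=\frac1L\sum_l(c_l^\top A_l^{-1}c_l-q_l^\top A_l^{-1}q_l).\tag{6}$$

Append each of the following $d-1$ rounds $\lfloor T/(4d)\rfloor\ge T/(8d)$ times.

- For $j\le k$, the direct link is $e_j$, all hidden features vanish, and the label is $\zeta_j$.
- For $j\le N-1$, the direct link and label vanish, and layer $l$ receives the $j$-th vector of an orthonormal basis of $\alpha_l^\perp$.

At least $T/4$ rounds remain. In these, use zero direct links, hidden features $\sigma\alpha_l/\|\alpha_l\|^2$, and label $\sigma$.

Every $\theta_l$ fits every appended label exactly, so $J(\theta)$ and $c_l$ are unchanged. If $\Pi_l$ is the orthogonal projection onto the line through $(\alpha_l,0)$, then
$$A_l\succeq\frac T{8d}(I-\Pi_l)+\frac{T\sigma^2}{4\|\alpha_l\|^2}\Pi_l .$$
Invert this inequality and substitute in (6). ∎

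### B. Theorem 1

***Proof.*** Let $C_l$ be the feature matrix of layer $l$ over one cycle. Let $E_l$ be the orthogonal projection onto its column space, and put $\bar E=\frac1L\sum_lE_l$. Since
$$\bar E-\bar E^2=\frac1L\sum_l(E_l-\bar E)^2\ne0,$$
the matrix $\bar E$ has an eigenvector $f$ with eigenvalue $\nu\in(0,1)$. Scale $f$ so that its entries are admissible labels. Use labels $0$ for $n$ cycles and labels $f$ for the next $n$ cycles.

Both online ensembles predict zero in the first half. During cycle $j>n$, restrict attention to the row space of $C_l$, where $C_l^\top C_l$ is invertible. There, both $A_{l,t-1}$ and $A_{l,t}$ equal $jC_l^\top C_l+O(1)$, while $u_{l,t-1}=(j-n)C_l^\top f+O(1)$. Both ensembles therefore predict $\nu(1-n/j)f+O(1/n)$ over that cycle.

The offline ensemble predicts $\nu f/2+O(1/n)$ on every cycle, and its penalty is $O(1)$. Consequently,
$$\begin{aligned}R_T&=n\|f\|^2\Big[\int_1^2\big(1-\nu(1-1/x)\big)^2dx-\frac{\nu^2}4-\Big(1-\frac\nu2\Big)^2\Big]+O(1)\\&=(2\ln2-1)\,\nu(1-\nu)\|f\|^2\,n+O(1).\end{aligned}$$
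The coefficient of $n$ is positive. ∎

### C. Theorem 2

***Proof.*** Reduce to $b=N=1$ and $k=0$. Split the layers into two groups, each of size at least $L/3$. Draw $n=\lfloor T/3200\rfloor$ independent fair signs $y_t$. For $i,j\in\{0,1\}$, prefix $ij$ has labels $y_t$, features $iy_t$ in the first group, and features $jy_t$ in the second.

Let $r^{ij}$ be the learner's residual vector on prefix $ij$. Each sub-learner's output depends on only one of $i$ and $j$, so
$$r^{00}=r^{10}+r^{01}-r^{11}.$$
On prefix $00$ the labels are unpredictable, so $\mathbb E\|r^{00}\|^2\ge n$. By Minkowski's inequality, one of the other three prefixes has expected loss at least $n/9$.

On that prefix, let $\pi\ge1/3$ be the fraction of layers with nonzero features, and set every $\theta_l=1/\pi$. These weights give zero ensemble error, so $J(\theta)\le9\lambda$. Also $|c_l|\le2n$. Lemma 3 with $\sigma=1$ yields $J(\beta)\le9\lambda+176n^2/T$. Finally, $n/9-176n^2/T\ge n/18$. ∎

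### D. Theorem 3

For $v\in\mathbb R^p$, write $v^{(0)}$ for its direct-link block and $v^{(l)}$ for its $l$-th hidden block. Constants in this proof may depend on every parameter except $T$.

***Upper bound.*** Let $w_l\in\mathbb R^p$ be $\beta_l$ embedded by adding zeros, so that $Zw_l=D_l\beta_l$. Put $\bar w=\frac1L\sum_lw_l$ and $V=V(\beta)$.

For each $\pi\in\{0,1,2,4,\dots,2^{\lceil\log_2T\rceil}\}^L$, let $\Lambda$ be diagonal, with entries $\lambda$ on block $0$ and $\lambda+\pi_l$ on block $l$. Run the learner of (2) with $B_t=Z_t$ and $M_0=\Lambda$. Project its predictions onto the unit ball, which does not increase their loss.

For an $\eta$-exp-concave loss, exponential weights over $m$ experts has regret at most $(\ln m)/\eta$ [13, Proposition 3.1]. Squared distance on the unit ball is $1/8$-exp-concave. Combining our learners therefore costs $O(\ln\ln T)$, and it suffices to analyze one $\pi$ chosen in hindsight.

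Take the largest grid value $\pi_l$ with $\pi_l\|w_l^{(l)}\|^2\le1$. Then $\bar w^\top\Lambda\bar w\le\frac\lambda L\|\beta\|^2+1$. Apply (2) at $s\bar w$ and Lemma 2, with $s=1+T^{-1/2}$. The regret of this learner is at most
$$5-\frac{2V}{\sqrt T}+\ln\det(I+\Gamma),\qquad\Gamma=\Lambda^{-1/2}Z^\top Z\Lambda^{-1/2}.\tag{7}$$

All eigenvalues of $\Gamma$ are at most $pT/\lambda$. We show that $L-1$ of them are $O(1+V)$. For $l<L$, define $\omega_l$ as follows.

- If $\pi_l\ge T$, let $\omega_l$ be a coordinate vector in block $l$. Then $\|Z\omega_l\|^2\le T\le\pi_l$.
- Otherwise, let $\omega_l=w_l-w_L$. Then $\|Z\omega_l\|^2\le2LV$, and the maximality of $\pi_l$ gives $(\lambda+\pi_l)\|\omega_l^{(l)}\|^2\ge\min\{\lambda,1/2\}$.

In both cases $\omega_l^{(l)}\ne0$ and $\|Z\omega_l\|^2\le C(1+V)(\lambda+\pi_l)\|\omega_l^{(l)}\|^2$. Among these vectors, only $\omega_l$ is nonzero on block $l$. They are thus independent, and every $w=\sum_{l<L}x_l\omega_l$ satisfies
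$$\|Zw\|^2\le L\sum_{l<L}x_l^2\|Z\omega_l\|^2\le CL(1+V)\,w^\top\Lambda w .$$
The min–max principle proves the eigenvalue claim. Hence (7) is at most
$$(p-L+1)\ln T+(L-1)\ln(1+V)-2V/\sqrt T+O(1).$$
Maximizing over $V\ge0$ gives $(p-\frac{L-1}2)\ln T+O(1)$.

***Lower bound.*** Take $b=1$ and fix $0<\delta<1/2$. Put
$$\epsilon=\frac{\delta}{2\sqrt L},\qquad t_0=\frac{16p^2}{\epsilon^2\delta^2},\qquad n=\lfloor T/2\rfloor .$$
Start with $v_1^{(0)}=0$ and $v_1^{(l)}=\epsilon e_1$ for $l\ge1$. For $t\le\sqrt T$, let $U_t=\mathbb R^p$. For later $t$, let
$$U_t=\{z:\langle z^{(1)},v_t^{(1)}\rangle=\dots=\langle z^{(L)},v_t^{(L)}\rangle\}.$$
Write $r_t=\dim U_t$ and $\eta_t=r_t/(t+t_0)$. Generate round $t\le n$ as follows.

1. Draw the feature row $z_t$ uniformly from an orthonormal basis of $U_t$.
2. If $\|v_t-v_1\|\le\epsilon/4$, draw $y_t\in\{-1,1\}$ with mean $\langle v_t,z_t\rangle$. Otherwise set $y_t=\langle v_t,z_t\rangle$, which freezes the process.
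3. Put $\xi_t=y_t-\langle v_t,z_t\rangle$ and $v_{t+1}=v_t+\eta_t\xi_tz_t$.

Each step has length at most $2p/t_0\le\epsilon/4$, so $\|v_t-v_1\|\le\epsilon/2$ throughout. Thus $\|v_t\|\le\delta$, and every hidden block has norm at least $\epsilon/2$. In particular, $r_t=p-L+1$ for $t>\sqrt T$.

Let $v=v_{n+1}$. The process is a martingale, and $\xi_t$ has conditional variance at most one. Therefore
$$\mathbb E\|v-v_t\|^2\le\frac{p^2}{t+t_0-1}.\tag{8}$$
By Markov's inequality, the process freezes with probability at most $\delta^2$. Hence $\mathbb E\xi_t^2\ge1-2\delta^2$.

Choose $\theta_l=(Lv^{(l)},v^{(0)})$, so that $\bar D_t\theta=\langle v,z_t\rangle$. Every learner has expected loss at least $\mathbb E\xi_t^2$ in round $t$. For $s>t$, the conditional mean of $\langle z_s,z_t\rangle^2$ given the first $s-1$ rounds is at most $1/r_s$. Orthogonality of martingale increments now gives
$$\begin{aligned}\mathbb E\big[\xi_t^2-(y_t-\langle v,z_t\rangle)^2\big]&=2\eta_t\mathbb E\xi_t^2-\mathbb E\langle v-v_t,z_t\rangle^2\\&\ge2(1-2\delta^2)\eta_t-\eta_t^2-\sum_{t<s\le n}\frac{\eta_s^2}{r_s}.\end{aligned}$$
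Summed over $t$, the last two terms total $\sum_s\eta_s^2(r_s+s-1)/r_s\le\sum_s\eta_s$. The expected advantage of $\theta$ on the prefix is therefore at least
$$(1-4\delta^2)\sum_{t\le n}\eta_t=(1-4\delta^2)\Big(p-\frac{L-1}2\Big)\ln T-O(1).\tag{9}$$

It remains to lock these weights. The disagreement $|D_{l,t}\theta_l-\bar D_t\theta|$ is always at most $2L$. For $t>\sqrt T$ it is at most $2L\|v-v_t\|$, by the definition of $U_t$. Thus
$$\|c_l\|\le2L\Big(\sqrt T+\sum_{t\le n}\|v-v_t\|\Big).$$
By (8) and Minkowski's inequality, $\mathbb E\|c_l\|^2=O(T)$. Since $\theta$ is bounded, Lemma 3 with $\sigma=\epsilon/2$ has expected locking cost $O(1)$. The penalty in $J(\theta)$ is also $O(1)$, and the learner's loss on the suffix is nonnegative. So (9), up to $O(1)$, bounds $R_T^*$ from below. Let $T\to\infty$ and then $\delta\to0$. ∎

### E. Theorem 4

***Upper bound.*** Apply (1) with $B_t=\bar D_t$ and $w=s\beta$, where $s=(1-\gamma)^{-1/2}\le1+\gamma$. By Lemma 2, the first three terms on its right side equal
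$$J(s\beta)+\gamma s^2V(\beta)\le J(\beta)+\gamma^2T .$$

To bound the remaining sum, fix $t$. Give $\mathbb R^p$ the inner product defined by $\Omega=\lambda I+\sum_{q\le t}Z_q^\top Z_q$. In this inner product, let $Q_0$ be the orthogonal projection onto the direct-link coordinate subspace. Let $Q_l$ be the orthogonal projection onto the larger coordinate subspace used by layer $l$.

For any $\theta$, embed $\theta_l$ as $x_l\in\mathbb R^p$ and let $\bar x$ be the mean of the $x_l$. Convexity and Pythagoras give
$$\begin{aligned}\theta^\top M_t\theta&\ge(1-\gamma)\|\bar x\|_\Omega^2+\frac\gamma L\sum_l\|x_l\|_\Omega^2\\&\ge\|Q_0\bar x\|_\Omega^2+\frac\gamma L\sum_l\|(Q_l-Q_0)x_l\|_\Omega^2 .\end{aligned}$$
Put $g=\Omega^{-1}Z_t^\top Y_t$. Then $Y_t^\top\bar D_t\theta=\langle g,\bar x\rangle_\Omega$, and $\bar x=Q_0\bar x+\frac1L\sum_l(Q_l-Q_0)x_l$. Completing squares,
$$\begin{aligned}Y_t^\top K_tY_t&=\max_\theta\{2Y_t^\top\bar D_t\theta-\theta^\top M_t\theta\}\\&\le\|Q_0g\|_\Omega^2+\frac1{\gamma L}\sum_l\big(\|Q_lg\|_\Omega^2-\|Q_0g\|_\Omega^2\big).\end{aligned}$$

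Set $D_{0,t}=X_t$, define $A_{0,t}$ accordingly, and let $K_{l,t}=D_{l,t}A_{l,t}^{-1}D_{l,t}^\top$. Then $\|Q_lg\|_\Omega^2=Y_t^\top K_{l,t}Y_t$ for every $Y_t$, so $K_{l,t}\succeq K_{0,t}$. The last display is therefore at most
$$\operatorname{tr}K_{0,t}+\frac1{\gamma L}\sum_l\operatorname{tr}(K_{l,t}-K_{0,t}).$$

By (5) and Hadamard's inequality, $\sum_t\operatorname{tr}K_{0,t}\le k\ell$. The function $-\ln(1-x)-x$ increases on $[0,1)$, so comparing ordered eigenvalues gives
$$\sum_t\operatorname{tr}(K_{l,t}-K_{0,t})\le\sum_t\ln\frac{\det(I-K_{0,t})}{\det(I-K_{l,t})}=\ln\frac{\det(A_l/\lambda)}{\det(A_0/\lambda)}\le N\ell .$$
The last step uses the determinant inequalities of Fischer and Hadamard. This proves (4).

For $T\ge\max\{d^2,T_0(\lambda)\}$, we have $\ell\le2\ln T$ and $N\ell\le T$. Taking $\gamma=\frac12(N\ell/T)^{1/3}$ gives
$$R_T\le k\ell+\tfrac94(N\ell)^{2/3}T^{1/3}.$$
Alternatively, (2) with $B=Z$, $M_0=\lambda I$ and the vector $\bar w$ of Supplement D gives $R_T\le(k+LN)\ell$. The better of these two learners proves $R_T^*\le C\Phi$.

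***Lower bound.*** Take $b=1$. We build the stream from small games.

*Step 1: A planar game.* Fix $\rho\ge1$ and integers $1\le m<n$. Start with a unit vector $a_{m+1}\in\mathbb R^2$. For $t=m+1,\dots,n$, present a unit vector $z_t\perp a_t$, draw a fair sign $y_t$, and put
$$a_{t+1}=a_t+\rho y_tz_t/t .$$
Let $a=a_{n+1}$ and $h=\sum_{t=m+1}^n1/t$. By Pythagoras, $1\le\|a\|^2\le1+\rho^2/m$. Define
$$f_t=\frac{\langle a,z_t\rangle}\rho=\sum_{s=t}^n\frac{y_s\langle z_s,z_t\rangle}s .$$
This is a sum of fair signs with predictable coefficients bounded by $1/s$. Hence
$$\mathbb E\,y_tf_t=\frac1t,\qquad\mathbb Ef_t^2\le\frac1{t-1},\qquad\mathbb Ef_t^4\le\frac3{(t-1)^2}.$$
The last bound follows by induction from $\mathbb E_y(x+cy)^4=x^4+6x^2c^2+c^4$. Since $\sum_t1/(t-1)\le h+1$, summation and Minkowski's inequality give
$$\mathbb E\sum_t\big[1-(y_t-f_t)^2\big]\ge h-1,\qquad\mathbb E\sum_tf_t^2\le h+1,\qquad\mathbb E\Big(\sum_tf_t^2\Big)^2\le3(h+1)^2.\tag{10}$$
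Every learner has expected loss at least one in each round.

*Step 2: Games on the hidden features.* Keep $X=0$, so that Lemma 3 applies with $d=N$. Put $\kappa=10^{-3}$ and
$$G=\min\Big\{L,\Big\lfloor\Big(\frac{\kappa T}{N\ln T}\Big)^{1/3}\Big\rfloor\Big\},\quad j=\lfloor N/2\rfloor,\quad m=G,\quad n=\Big\lfloor\frac{\kappa T}{GN}\Big\rfloor .$$
Since $N\le\sqrt T$, for large $T$ we have $G\ge1$, $n>m$, and
$$\ln T\ge h\ge\ln\frac{\kappa T}{2G^2N}\ge\ln\frac{(\kappa T/N)^{1/3}}2\ge\frac17\ln T .$$
Increase $T_0(\lambda)$ so that $h\ge4+20\lambda$.

Split the layers into $G$ groups of nearly equal size, and choose $j$ disjoint pairs of hidden coordinates. For each group and each pair in turn, play an independent planar game with $\rho=L/(\text{group size})\le2G$. All layers in that group receive $z_t$ on that pair, and every other feature vanishes. These $Gj$ games use at most $T/2$ rounds.

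Let $\theta_l=\alpha_l$ concatenate the $j$ final vectors of the group containing $l$, with one extra zero if $N$ is odd. Then
$$1\le\|\alpha_l\|^2\le j(1+4G)\le5Gj .$$
In a game round, the active layers predict $\rho f_t$ and the others predict zero. The ensemble therefore predicts $f_t$.

*Step 3: The locking cost.* Let $\Sigma$ be the sum of $f_t^2$ over one group's rounds. By (10), $\mathbb E\Sigma\le2jh$ and $\mathbb E\Sigma^2\le12j^2h^2$. For a layer in that group,
$$c_l=-(\rho-1)\sum_tf_tH_{l,t}^\top .$$
Cauchy–Schwarz within each coordinate pair gives $\|c_l\|^2\le4G^2n\Sigma$. Also $|\langle c_l,\alpha_l\rangle|=\rho(\rho-1)\Sigma\le4G^2\Sigma$. With $\sigma=1$, the expected locking cost is at most
$$\Big(\frac{64\,GNn}T+\frac{768\,G^3jh}T\Big)Gjh\le448\kappa\,Gjh\le\frac{Gjh}2 .$$
Subtracting this and the penalty $5\lambda Gj$ from the gain in (10), we obtain
$$R_T^*\ge Gj\,(h/2-1-5\lambda)\ge Gjh/4 .$$
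This is at least a universal constant times $\min\{LN\ln T,(N\ln T)^{2/3}T^{1/3}\}$.

*Step 4: The direct links.* If $k\le1$, the preceding minimum already dominates $k\ln T$. Otherwise, keep all hidden features zero. The layers then coincide, and $J(\beta)$ is the minimum ridge objective on $X$.

Play $\lfloor k/2\rfloor$ games on disjoint pairs of direct links, with $\rho=m=1$ and $n=\lfloor T/k\rfloor$. Fill the remaining rounds with zeros. Comparing with the final vectors and using (10), the expected regret is at least $\lfloor k/2\rfloor(h-1-2\lambda)$. Here $h\ge\frac12\ln T-\ln2$, so this is at least a universal constant times $k\ln T$ once $T\ge T_0(\lambda)$.

The larger of the two lower bounds is at least half their sum. ∎

### F. Theorem 5

***Proof.*** With preview, the learner knows $P$. Define
$$W=\frac{T(I-P)^2+I}{T+1},\qquad B=(W^{-1}-I)^{1/2}.$$
This is well defined because $0\prec W\preceq I$. Let $B_t$ be the $t$-th block of $b$ rows of $B$, and apply (2) with $M_0=I$. Since
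$$\min_w\{\|Y-Bw\|^2+\|w\|^2\}=Y^\top WY\le\|(I-P)Y\|^2+1\le J(\beta)+1,$$
we obtain $R_T\le1-\ln\det W$.

Put $x_0=1-(1+T)^{-1/2}$. An eigenvalue $x$ of $P$ contributes
$$\ln\frac{T+1}{T(1-x)^2+1}\le\min\{\ln(1+T),-2\ln(1-x)\}\le\frac x{x_0}\ln(1+T)$$
to $-\ln\det W$. For $x\le x_0$, the last inequality follows from convexity of $-2\ln(1-x)$. For $x>x_0$ it is immediate. Summing and using $\operatorname{tr}P\le d$ proves the upper bound.

For the lower bound, give all layers identical features, which reduces the problem to $L=1$. Use the prefix of Supplement D with the standard basis of $U_t=\mathbb R^d$, followed by zero rounds. The prefix features are independent uniform basis vectors and can be drawn before any label. Revealing them in advance leaves the conditional label means unchanged, so (9) still holds. No locking is needed, because $\beta$ minimizes $J$ when $L=1$. This gives $(d-o(1))\ln T$. ∎
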